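# Exact Rank Tests for the Shape of Spillovers in Randomized Saturation Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized saturation designs use several saturation levels to learn how spillovers vary with treatment intensity. This paper develops finite-sample tests of monotonicity that can search jointly for trends, humps and troughs. We assume partial interference and complete or stratified randomization of the levels. The main result couples the observed ranks with one uniformly random permutation, which contains every observed reversal on every range where the cluster response curves are nondecreasing. The curves may cross arbitrarily. Hence every statistic that increases with the set of reversals has an exact, distribution-free critical value, with no factor of two and no Bonferroni adjustment.

We then study power for independently sampled clusters and local alternatives with bounded scores, comparing tests based on the same cluster means. The rank tests attain the power envelope in every direction of violation. When the number of levels grows, a single test attains the sharp detection boundary, constant included, without knowing the location, width or shape of the violation or the outcome distribution. For partially ordered levels, we prove a weaker comparison that bounds all joint moments of the reversals.

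## 1 Introduction

In a randomized saturation design, each cluster draws a treatment saturation, and that share of its units is then treated at random (Hudgens and Halloran, 2008; Baird et al., 2018). Two levels suffice to ask whether spillovers exist. Additional levels allow the researcher to ask whether untreated units keep gaining as saturation rises, and where the gains reverse.

Answering this question in finite samples is difficult for two reasons. First, a design with many levels has few clusters at each, so pairwise comparisons carry little information. With three clusters per level, Bonferroni-adjusted permutation tests of two or more pairs can never reject at 5%. Second, monotonicity determines no missing outcome, and permuting outcomes across all levels can be badly invalid (Section 3.1).

Liu, Shaikh and Zhong (2026), henceforth LSZ, adapt the pairwise imputation randomization test of Zhong (2024) to this problem. Their test pools the levels but must double its *p*-value. Their simulations show that the best procedure depends on the unknown shape of the response. An endpoint comparison does best against a diffuse decline but cannot see a hump with equal endpoints. Pooled pairwise imputation also does poorly against humps, and adjacent comparisons do poorly against diffuse declines.

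This paper shows that the researcher need not choose a shape in advance. Call a pair of clusters a *reversal* if the one with lower saturation has the higher outcome. We construct a bijection from assignments to permutations such that, under monotonicity, every reversal in the data is a reversal of the permutation. The no-spillover null is therefore least favorable for all reversal-increasing statistics jointly.

The paper makes three contributions. First, it gives exact joint calibration of these statistics, with familywise error control for statements about where the response rises or falls (Theorems 3.1 and 3.2). For two levels, the validity of rank tests under bounded nulls is due to Caughey et al. (2023). Huang, Li and Toulis (2025) handle more levels by combining separate contrast tests, using the evidence factors of Rosenbaum (2011). For independent observations, a coupling like ours follows at once from the quantile transformation. That argument does not apply to a finite population, where clusters are drawn without replacement and are ordered differently at each level. Our proof uses sequential ranks, a classical device that also underlies the trend test of Terpstra (1952) and Jonckheere (1954).

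Second, it shows that design-based exactness costs no first-order local power in the model described in the abstract. Reversal-increasing tests attain the envelope over all valid tests of the cluster means (Theorem 4.1). One such test adapts to an unknown local violation at the sharp boundary (Theorem 4.2). Sharp multiscale testing of monotonicity originates with Dümbgen and Spokoiny (2001) in Gaussian white noise, and Dümbgen (2002) uses local rank tests in regression. We borrow their scale-dependent calibration, in a weighted form similar to that of Walther and Perry (2022), and the usual disjoint-window lower bound. Our alternatives can change any feature of the outcome distribution. Lee, Linton and Whang (2009) and Chetverikov, Wilhelm and Kim (2021) test stochastic monotonicity under independent sampling, with asymptotic size control.

Third, it treats arbitrary partial orders, which arise when two programs are saturated separately. Every set of reversals is at most as likely as it is without spillovers (Theorem 5.1). The proof uses mixed volumes.

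Section 2 describes the design and hypotheses. Section 3 develops the finite-sample tests, and Section 4 studies their power. Section 5 considers partial orders. Proofs are in the appendices.

## 2 Setup and Notation

### 2.1 Randomized saturation design

There are $K$ clusters, and cluster $j$ has $n_j$ units. Fix saturation labels $q_1\le\cdots\le q_K$, with repeats allowed. We call $t\in\{1,\ldots,K\}$ a *position*, and a set of consecutive positions a *window*.

The first stage draws a uniform permutation $\pi$ and assigns $q_t$ to cluster $\pi(t)$. This is complete randomization, with clusters that share a label placed in random order. In the second stage, a cluster $j$ with label $q$ treats $m_j(q)$ units chosen uniformly, independently across clusters.

As in LSZ, we condition on and set aside clusters at labels outside the tested range. We fix

$$1\le k_j\le \min_t\{n_j-m_j(q_t)\}$$

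and sample $k_j$ focal units uniformly from the untreated units of cluster $j$, independently across clusters.

### 2.2 Potential outcomes

Potential outcomes are fixed, except in the power calculations of Section 4.

**Assumption 2.1 (Partial interference).** Each unit's outcome depends only on the treatments in its own cluster.

Let $X_t$ be the mean focal outcome in cluster $\pi(t)$. Let $F_{j,q}$ be the distribution of cluster $j$'s focal mean under label $q$, over second-stage assignment and focal sampling.

Ties are broken by attaching an independent uniform variable to each cluster. Let $R=(R_1,\ldots,R_K)$ be the resulting ranks of $X_1,\ldots,X_K$.

### 2.3 Null hypotheses

For a window $W$, define

$$H^\uparrow(W):\quad F_{j,q_t}\le_{\rm st}F_{j,q_{t'}}\quad\text{for all } j \text{ and all } t<t' \text{ in } W,$$

where $\le_{\rm st}$ is the usual stochastic order. Define $H^\downarrow(W)$ by reversing the inequality. We write $H^\uparrow$ when $W$ contains every position.

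LSZ assume that outcomes depend only on own treatment and the number of treated peers. Untreated outcomes can then be written $Y_i(0,q)$. Our null contains theirs, which is condition (a) below.

**Lemma 2.1.** Under Assumption 2.1, each of the following conditions on the labels in $W$ implies $H^\uparrow(W)$.

(a) Each $Y_i(0,q)$ is nondecreasing in $q$.

(b) In each cluster, the empirical distribution of the $Y_i(0,q)$ is stochastically nondecreasing in $q$.

(c) Each $m_j(q)$ is nondecreasing in $q$, and treating an additional peer never lowers an untreated unit's outcome.

For binary outcomes, (b) only requires each cluster's average response to be nondecreasing. Condition (c) needs no exposure mapping within clusters.

## 3 Finite-Sample Tests for Multiple Saturation Levels

### 3.1 A motivating example

Take five clusters and five levels. Cluster 1 has focal mean 0 at every level. The other four have focal means $(1,1,1,2,2)$ across the levels. All curves are nondecreasing.

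Suppose we look for a decline at the top by comparing $X_4-X_5$ with its distribution over all permutations of the observed means. With probability $1/5$, cluster 1 receives the highest level and the data are $(1,1,1,2,0)$. The permutation *p*-value is then $1/20$. A nominal 5% test rejects 20% of the time, and pooled midranks give the same result.

With $K$ clusters, the same construction gives the *p*-value $1/\{K(K-1)\}$ with probability $1/K$. No fixed multiplier repairs this test. The flaw is that a rise at the lower levels counts as evidence of a decline at the top.

### 3.2 Coupling with a uniform permutation

An *array* is a $K\times K$ real matrix $(y_j(t))$ in which entries from different rows are distinct. Row $j$ is the response curve of cluster $j$, and assignment $\pi$ reveals $X_t=y_{\pi(t)}(t)$.

**Theorem 3.1 (Rank coupling).** For every array, there is a bijection $\pi\mapsto\sigma(\pi)$ of the permutations of $\{1,\ldots,K\}$ such that the following hold for all $\pi$ and all $t<t'$.

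(a) If every row is nondecreasing on $\{t,\ldots,t'\}$, then $X_t>X_{t'}$ implies $\sigma_t>\sigma_{t'}$.

(b) If every row is nonincreasing on $\{t,\ldots,t'\}$, then $X_t<X_{t'}$ implies $\sigma_t<\sigma_{t'}$.

Since $\pi$ is uniform, so is $\sigma$. The same permutation serves all windows and both directions. It depends on unobserved outcomes, but the tests use only its distribution.

### 3.3 Test statistics

For a permutation $r$, let $\operatorname{Rev}_W(r)$ be the set of pairs $t<t'$ in $W$ with $r_t>r_{t'}$.

**Definition 3.1.** A statistic $T$ is *reversal-increasing on* $W$ if $\operatorname{Rev}_W(r)\subseteq\operatorname{Rev}_W(r')$ implies $T(r)\le T(r')$. It is *reversal-decreasing on* $W$ if $-T$ is reversal-increasing.

Weighted counts of reversals with nonnegative weights qualify. They include the Kendall and Jonckheere–Terpstra statistics on any window.

Two-sample quantile counts also qualify. Let every position in $I$ precede every position in $I'$, and count the members of $I$ among the $c$ largest observations in $I\cup I'$. For $i\le c$, this count is at least $i$ exactly when some $i$ members of $I$ all exceed some $(|I'|-c+i)_+$ members of $I'$. That event requires only the presence of reversals.

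It follows that every two-sample rank sum with nondecreasing scores qualifies, provided ranks are computed within the two samples. So does every coordinatewise nondecreasing function of these statistics, such as their maximum.

### 3.4 The rank test

**Procedure 3.1.**

1. Prespecify a finite family of windows $W_f$ and statistics $T_f$. Use a statistic that is reversal-increasing on $W_f$ to test $H^\uparrow(W_f)$, and a reversal-decreasing one to test $H^\downarrow(W_f)$.
2. Sample the focal units and compute $R$.
3. With $\sigma^*$ a uniform permutation and $R$ held fixed, compute
$$p_f=\Pr\Big\{\max_{f'}T_{f'}(\sigma^*)\ge T_f(R)\Big\}.$$
4. Reject each hypothesis with $p_f\le\alpha$.

Step 3 is the maximum-statistic adjustment of Westfall and Young (1993).

**Theorem 3.2 (Finite-sample validity).** Under Assumption 2.1, Procedure 3.1 rejects a true hypothesis with probability at most $\alpha$, for every finite population and every $\alpha\in[0,1]$. The same holds for plus-one Monte Carlo *p*-values.

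If no $F_{j,q}$ depends on $q$, then $R$ is uniform. The common critical value therefore cannot be lowered.

**Remark 3.1 (Stratification).** Under complete randomization within strata, apply Theorem 3.1 to each stratum. Theorem 3.2 then holds for statistics that satisfy Definition 3.1 in each stratum's ranks, with independent reference permutations. Unlike pairwise imputation, our result does not cover arbitrary assignment laws.

## 4 Local Power and Adaptation

### 4.1 Local alternatives

Suppose now that clusters are drawn independently from a common population. Then $X_1,\ldots,X_K$ are independent, and the law of $X_t$ depends only on $q_t$.

We compare tests based on $(\pi,X_1,\ldots,X_K)$. Call such a test *valid* if it has level $\alpha\in(0,1)$ in every fixed population satisfying Lemma 2.1(a). In the impossibility statements, we assume that distinct labels give distinct treated counts in each cluster.

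**Definition 4.1.** A sequence of models has a *local departure* with shape $g$ and amplitude $a=a_K\to0$, on a window of length $M=M_K$, if the following hold.

(i) For some continuous distribution function $G_K$, the variable $U_t=G_K(X_t)$ at the $t$-th position of the window has density
$$u\mapsto 1+a\,g_K(s,u),\qquad s\in\big((t-1)/M,\ t/M\big].$$

(ii) The functions $g_K$ are uniformly bounded and converge to $g$ in $L^2([0,1]^2)$.

Here $a>0$, and $g_K$ is constant in $s$ across positions that share a label. Nothing is assumed about the laws outside the window.

Let $\mathcal C$ be the closed convex cone of functions $h\in L^2([0,1]^2)$ such that $\int_0^1h(s,v)\,dv=0$ and, for every $u$, the map $s\mapsto\int_u^1h(s,v)\,dv$ is nondecreasing almost everywhere. These shapes preserve stochastic monotonicity. We measure a violation by

$$d(g)=\inf_{h\in\mathcal C}\|g-h\|.$$

For example, a location shift $a\theta(s)$ with logistic errors and bounded $\theta$ has $g(s,u)=\theta(s)(2u-1)$. Changes in spread or in one tail correspond to other functions of $u$.

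### 4.2 The power envelope

Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

**Theorem 4.1 (Point optimality).** Consider a local departure with $M=K$, $a=K^{-1/2}$ and $d(g)>0$. The number of distinct labels is arbitrary.

(a) Every sequence of valid tests has limiting power at most $\Phi\{d(g)-z_{1-\alpha}\}$.

(b) This bound is attained by Procedure 3.1 with reversal-increasing statistics that depend on $(g_K)$ but not on $G_K$.

Thus Definition 3.1 excludes nothing that is needed for first-order power against a given alternative, even a nonmonotone one.

### 4.3 A single test for unknown shapes

Consider a window $W$ made of $b\ge2$ consecutive blocks $I_1,\ldots,I_b$, each of length $\ell$. For $1\le i,r<b$, take the $\lfloor2\ell(1-r/b)\rfloor$ largest observations in $I_i\cup I_{i+1}$. Let $D_{ir}$ be the number of them in $I_i$ minus the number in $I_{i+1}$.

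With $J_i=((i-1)/b,i/b]$, define the linearly independent functions

$$\varphi_{ir}(s,u)=\{\mathbf 1_{J_i}(s)-\mathbf 1_{J_{i+1}}(s)\}\,\big[\mathbf 1\{u>r/b\}-(1-r/b)\big].$$

Write $\varphi_\lambda=\sum_{i,r}\lambda_{ir}\varphi_{ir}$, and set

$$T_W=\max\Big\{(b\ell)^{-1/2}\sum_{i,r}\lambda_{ir}D_{ir}:\ \lambda\ge0,\ \|\varphi_\lambda\|\le1\Big\}.$$

This statistic is reversal-increasing and is computed by a quadratic program.

Use every dyadic block length $\ell=1,2,4,\ldots$, with blocks starting at positions $1,\ell+1,2\ell+1,\ldots$. Take every window of $b\ge2$ consecutive blocks. For each such choice, define

$$\bar p_W(r)=\Pr\{T_W(\sigma^*)\ge T_W(r)\},\qquad \omega_W=\frac{\ell}{K\,b^2\,\{\log_2(2K/\ell)\}^2}.$$

The *scan test* applies Procedure 3.1 to the reversal-increasing statistics $-\bar p_W/\omega_W$. It rejects $H^\uparrow$ if it rejects on any window. By Theorem 3.2, it is valid for every $K$, and it controls the familywise error of the reported windows.

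**Theorem 4.2 (Sharp adaptive detection).** Consider local departures with $d(g)>0$, and fix $\eta\in(0,1)$.

(a) Suppose $a\sqrt M\to\infty$ and
$$a\sqrt M\,d(g)\ \ge\ (1+\eta)\sqrt{2\log(K/M)}.$$
Then the scan test rejects with probability tending to one.

(b) Suppose $M/K\to0$, and each label is used for the same number of clusters, a number that divides $M$. Suppose also that
$$a\sqrt M\,d(g)\ \le\ (1-\eta)\sqrt{2\log(K/M)}.$$
For every sequence of valid tests, there are models with this departure, stochastically nondecreasing outside its window, against which the limiting power is at most $\alpha$.

Part (b) applies even to tests that know $g$, $a$ and $M$. The scan test uses none of these quantities, nor the baseline distribution.

## 5 Partially Ordered Saturation Levels

Now let the completely randomized labels belong to any partially ordered set. For example, a label may be a pair of saturations, ordered coordinatewise. The null requires $F_{j,q}\le_{\rm st}F_{j,q'}$ for every $j$ whenever $q\preceq q'$.

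Write $t\prec t'$ if $q_t\prec q_{t'}$, or if $q_t=q_{t'}$ and $t<t'$.

**Theorem 5.1 (Joint reversal probabilities).** Suppose Assumption 2.1 and this null hold. For every set $E$ of pairs $t\prec t'$,

$$\Pr\{R_t>R_{t'}\text{ for all }(t,t')\in E\}\le\Pr\{\sigma^*_t>\sigma^*_{t'}\text{ for all }(t,t')\in E\}.$$

Consequently, if $T(r)=\sum_{t\prec t'}w_{tt'}\mathbf 1\{r_t>r_{t'}\}$ with $w_{tt'}\ge0$, then

$$\inf_{\theta\ge0}\ e^{-\theta T(R)}\,\mathbb E\,e^{\theta T(\sigma^*)}$$

is a finite-sample valid *p*-value.

This conclusion is weaker than Theorem 3.1, and the resulting *p*-value is conservative. We do not know whether the full coupling exists for every partial order.

## Appendix A. Proofs of Finite-Sample Validity

### A.1 Proof of Lemma 2.1

Order the units of cluster $j$ uniformly at random. Under label $q$, treat the first $m_j(q)$ units and take the last $k_j$ as focal. This gives the correct joint law of treatment and focal selection.

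Under (c), the focal mean is nondecreasing in $q$ for every ordering.

For (b), note that the focal set is a simple random sample of the cluster. Its mean therefore has the law of the mean of $k_j$ order statistics of the $Y_i(0,q)$, sampled without replacement. Each order statistic is nondecreasing in $q$.

Finally, (a) implies (b). ∎

### A.2 Proof of Theorem 3.1

Define

$$c_t(\pi)=\#\{t'>t:\ y_{\pi(t')}(t)<y_{\pi(t)}(t)\}.$$

Thus $c_t+1$ is the rank of cluster $\pi(t)$ among the clusters not yet assigned, when all are evaluated at position $t$.

Given $\pi(1),\ldots,\pi(t-1)$, the value $c_t\in\{0,\ldots,K-t\}$ determines $\pi(t)$, and each value is possible. Hence $\pi\mapsto(c_1,\ldots,c_K)$ is a bijection onto $\prod_t\{0,\ldots,K-t\}$.

Let $\sigma$ be the unique permutation with Lehmer code $c$, that is,

$$\#\{t'>t:\ \sigma_{t'}<\sigma_t\}=c_t\quad\text{for all }t.$$

Then $\pi\mapsto\sigma$ is a bijection.

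For $t\le t'$, let $\rho_t(t')$ be the rank of $\sigma_{t'}$ among $\sigma_t,\ldots,\sigma_K$. Let $z_t(t')$ be the $\rho_t(t')$-th smallest number in the list

$$y_{\pi(t)}(t),\ y_{\pi(t+1)}(t),\ \ldots,\ y_{\pi(K)}(t).$$

Since $\rho_t(t)=c_t+1$, we have $z_t(t)=X_t$. Moreover, $z_t(t')>z_t(t)$ if and only if $\sigma_{t'}>\sigma_t$.

Fix $t'>t$. Delete the first entry from this list and from $\sigma_t,\ldots,\sigma_K$. Both deleted entries have rank $c_t+1$. Therefore $z_t(t')$ is the $\rho_{t+1}(t')$-th smallest of

$$y_{\pi(t+1)}(t),\ \ldots,\ y_{\pi(K)}(t).$$

By definition, $z_{t+1}(t')$ is the same order statistic of the same rows, evaluated at $t+1$. If no row decreases from $t$ to $t+1$, it follows that $z_{t+1}(t')\ge z_t(t')$.

Under the hypothesis of (a), iterating gives

$$X_{t'}=z_{t'}(t')\ge z_t(t').$$

If $\sigma_{t'}>\sigma_t$, then $X_{t'}\ge z_t(t')>z_t(t)=X_t$. This proves (a). Reversing the inequalities proves (b) for the same $\sigma$. ∎

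### A.3 Proof of Theorem 3.2

Let $V_1,\ldots,V_K$ be independent uniforms, independent of $\pi$, and put

$$y_j(t)=F_{j,q_t}^{-1}(V_j).$$

By Assumption 2.1, the focal means are independent given $\pi$. The data therefore have the same law as $(y_{\pi(t)}(t))_t$.

Condition on the $V_j$ and the tie-breaking variables. Replace each entry by its rank in the tie-broken order, keeping equal entries of a row equal. The result is an array. Its rows are nondecreasing on $W$ if $H^\uparrow(W)$ holds, and nonincreasing on $W$ if $H^\downarrow(W)$ holds.

Theorem 3.1 gives a uniform $\sigma$ such that, for every true hypothesis $f$,

$$T_f(R)\le T_f(\sigma)\le S(\sigma),\qquad S=\max_{f'}T_{f'}.$$

Each such $p_f$ is thus at least the permutation *p*-value of $S(\sigma)$. The latter is at most $\alpha$ with probability at most $\alpha$.

The same comparison holds for plus-one *p*-values, and $\sigma$ is exchangeable with the independent reference draws. ∎

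## Appendix B. Proofs of the Power Results

### B.1 Two auxiliary lemmas

Define

$$d_b(g)=\max\{\langle g,\varphi_\lambda\rangle:\ \lambda\ge0,\ \|\varphi_\lambda\|\le1\}.$$

**Lemma B.1.** We have $d_b(g)\to d(g)$ as $b\to\infty$. Also, for every $\varepsilon>0$ there is a bounded $h\in\mathcal C$ with $\|g-h\|\le d(g)+\varepsilon$.

*Proof.* Let $P_b$ average over the cells of the $b\times b$ grid. Let $\mathcal S_b$ be the space of grid step functions that integrate to zero in $u$. The tail integrals of such functions are linear between grid points, so

$$\mathcal C_b:=\mathcal C\cap\mathcal S_b=\{h\in\mathcal S_b:\ \langle h,\varphi_{ir}\rangle\le0\text{ for all }i,r\}.$$

The polar of $\mathcal C_b$ in $\mathcal S_b$ is generated by the $\varphi_{ir}$. Hence $d_b(g)=\operatorname{dist}(P_bg,\mathcal C_b)$.

Since $P_b\mathcal C\subseteq\mathcal C_b\subseteq\mathcal C$,

$$d_b(g)\le d(g)\le d_b(g)+\|g-P_bg\|.$$

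The last term tends to zero. For $h$, take the projection of $P_bg$ on $\mathcal C_b$ with $b$ large. ∎

Now consider a window of $b$ blocks, with $b$ fixed and length $M=b\ell\to\infty$. Number its positions $1,\ldots,M$, and put

$$L_{ir}=\sum_{t=1}^M\varphi_{ir}(t/M,U_t),\qquad \Delta=\max_{i,r}|D_{ir}-L_{ir}|.$$

Let $P_0$ make the $U_t$ independent uniforms, so that their ranks form a uniform permutation.

**Lemma B.2.**

(a) Under $P_0$, $\Delta=o_p(\sqrt M)$.

(b) If $z\to\infty$ and $z=o(\sqrt M)$, then $P_0(T_W\ge z)\le\exp\{-(1-o(1))z^2/2\}$.

(c) Suppose the $U_t$ are independent with densities $1+ag_t$, where $|g_t|\le C$, $a\to0$ and $\liminf a\sqrt M>0$. Then $\Delta=o_p(aM)$.

*Proof.* Fix $i,r$. Let $c=\lfloor2\ell(1-r/b)\rfloor$, and let $N$ count the observations in $I_i\cup I_{i+1}$ that exceed $r/b$. Give sign $+1$ to members of $I_i$ and sign $-1$ to members of $I_{i+1}$. Then $D_{ir}$ sums the signs of the largest $c$ observations, and $L_{ir}$ sums the signs of the largest $N$.

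Under $P_0$, condition on the order statistics. Up to sign, $D_{ir}-L_{ir}$ is a sum of $|N-c|$ draws without replacement from a balanced list of signs. Hoeffding (1963) shows that a sum of $k$ such draws exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2k)}$.

The binomial Hoeffding bound gives $P_0(|N-c|>\delta\ell)\le2e^{-\delta^2\ell/4}$ when $\ell\ge2/\delta$. Hence, for $\varepsilon,\delta,z>0$ and such $\ell$,

$$P_0(\Delta>\varepsilon z\sqrt M)\le2b^2\big\{e^{-\varepsilon^2z^2/\delta}+e^{-\delta^2\ell/4}\big\}.\tag{B.1}$$

Part (a) follows by taking $z=1$, letting $\ell\to\infty$, and then letting $\delta\to0$.

For (b), linear independence gives a constant $C_b$ that bounds both $\sum|\lambda_{ir}|$ and $\sup|\varphi_\lambda|$ whenever $\|\varphi_\lambda\|\le1$. Thus

$$T_W\le\sup_{\|\varphi_\lambda\|=1}M^{-1/2}\sum_t\varphi_\lambda(t/M,U_t)+C_b\Delta/\sqrt M,$$

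where the supremum allows coefficients of either sign. It is at most $(1-\varepsilon)^{-1}$ times the maximum over a fixed finite $\varepsilon$-net of the unit sphere.

Each sum in the net has independent bounded terms, mean zero and variance $M$. Bernstein's inequality, together with (B.1) for $\delta=\varepsilon^2$, gives

$$P_0(T_W\ge z)\le C_{b,\varepsilon}\exp\{-(1-o(1))(1-\varepsilon)^2(1-C_b\varepsilon)^2z^2/2\}+4b^2e^{-z^2}$$

for large $M$. Let $\varepsilon\to0$.

For (c), put $z=a\sqrt M$. The likelihood ratio relative to $P_0$ has second moment at most $e^{C^2z^2}$. By Cauchy–Schwarz, the squared probability of $\{\Delta>\varepsilon aM\}$ is at most $e^{C^2z^2}$ times the right side of (B.1).

The second resulting term vanishes because $z^2=o(\ell)$. The first is arbitrarily small for small $\delta$, because $z$ is bounded away from zero. ∎

### B.2 Proof of Theorem 4.1

*Part (a).* A valid test has level $\alpha$ in every independent model whose laws $\Gamma_q$ are stochastically nondecreasing in $q$. To see this, give every untreated unit of cluster $j$ the outcome $\Gamma_q^{-1}(V_j)$ and condition on the independent uniforms $V_j$.

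Take $h$ from Lemma B.1. Let $h_K$ be its average in $s$ over each group of positions that share a label. For large $K$, the densities $1+ah_K$ define a stochastically nondecreasing model. The averaging is an orthogonal projection that fixes $g_K$, so

$$\delta_K:=\|g_K-h_K\|\le\|g_K-h\|\le d(g)+\varepsilon+o(1).$$

Let $\Lambda$ be the log likelihood ratio of $1+ag_K$ to $1+ah_K$ on the window. Each of its independent summands equals

$$a(g_K-h_K)-\tfrac12a^2(g_K^2-h_K^2)+O(a^3),$$

uniformly. Consequently,

$$\mathbb E\Lambda=\pm\tfrac12a^2M\delta_K^2+O(a^3M),\qquad \operatorname{Var}\Lambda=a^2M\delta_K^2+O(a^3M),\tag{B.2}$$

with the plus sign under the alternative and the minus sign under the null model.

Here $a^2M=1$. Along any subsequence with $\delta_K\to\delta$, the Lindeberg theorem gives the limits $N(\pm\delta^2/2,\delta^2)$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\delta-z_{1-\alpha})$. Let $\varepsilon\to0$.

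*Part (b).* Fix $b$ with $d_b(g)>0$, and let $\lambda\ge0$ attain $d_b(g)$, so that $\|\varphi_\lambda\|=1$. Use $b$ blocks of length $\ell=\lfloor K/b\rfloor$ and the reversal-increasing statistic

$$(b\ell)^{-1/2}\sum_{i,r}\lambda_{ir}D_{ir}.$$

By Lemma B.2(a) and (c), we may replace $D_{ir}$ by $L_{ir}$ with error $o_p(1)$. The Lindeberg theorem gives the limit $N(0,1)$ under uniform permutations and $N(d_b(g),1)$ under the alternative.

The power therefore tends to $\Phi\{d_b(g)-z_{1-\alpha}\}$. Let $b\to\infty$ sufficiently slowly and apply Lemma B.1. The law of the ranks does not depend on $G_K$, so neither does this choice. ∎

### B.3 Proof of Theorem 4.2

*Part (a).* There are at most $K/\ell$ windows for each $(\ell,b)$, so

$$\sum_W\omega_W\le\Big(\sum_{i\ge2}i^{-2}\Big)^2<1.$$

By the union bound, the scan test rejects whenever some $\bar p_W(R)\le\alpha\omega_W$.

Write $d=d(g)$ and fix a small $\varepsilon>0$. For an interval $J\subseteq[0,1]$, let $g^J$ be the restriction of $g$ to $J\times[0,1]$, rescaled to the unit square. Choose an integer $B$ large enough that:

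- $d_b(g)\ge d-\varepsilon$ for every $b\ge B$;
- $\|g^J-g\|\le\varepsilon$ whenever $|J|\ge1-2/B$;
- $(d-3\varepsilon)\sqrt{1-2/B}\ge d-4\varepsilon$.

The first requirement uses Lemma B.1. The second uses continuity of translations and dilations in $L^2$.

Let $\ell$ be the largest power of two not exceeding $M/(B+2)$. The window of the departure contains a window $W$ of $b$ dyadic blocks with

$$B\le b<2(B+2),\qquad M':=b\ell\ge(1-2/B)M.$$

Only finitely many values of $b$ occur, so the constants below are uniform.

Let $J$ be the relative location of $W$, and let $\lambda$ attain $d_b(g)$. The sum $\sum\lambda_{ir}L_{ir}$ on $W$ has variance $O(M)$ and mean

$$aM'\langle g_K^J,\varphi_\lambda\rangle\ge aM'\{d-2\varepsilon-o(1)\}.$$

Since $a\sqrt M\to\infty$, Chebyshev's inequality and Lemma B.2(c) show that

$$T_W\ge z:=a\sqrt M\,(d-4\varepsilon)$$

with probability tending to one. We have $z\to\infty$ and $z=o(\sqrt M)$. On this event, Lemma B.2(b) gives

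$$-\log\bar p_W(R)\ge(1-o(1))z^2/2.$$

On the other hand,

$$-\log(\alpha\omega_W)\le(1+\varepsilon)\log(K/M)+O(1).$$

For $\varepsilon$ small enough, the hypothesis gives $z^2/2\ge(1+2\varepsilon)\log(K/M)$. Together with $z\to\infty$, this implies $\bar p_W(R)\le\alpha\omega_W$ for large $K$.

*Part (b).* Divide the first positions into $N=\lfloor K/M\rfloor$ consecutive windows of length $M$. Each is a union of label groups. Construct $h_K$ as in Appendix B.2, with $\varepsilon$ so small that $(1-\eta)(1+\varepsilon/d)<1$.

Under the null model $Q_0$, let $X_t=i+U_t$ in window $i$, where $U_t$ has the density $1+ah_K$ for its position in the window. At any remaining positions, let $X_t$ be uniform on $[N+1,N+2]$. This model is stochastically nondecreasing.

Let $Q_i$ replace $h_K$ by $g_K$ in window $i$ only, and put $\Lambda_i=\log(dQ_i/dQ_0)$. Each $Q_i$ has the required departure.

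We have $a^2M=O(\log N)$. By (B.2), there is $\gamma>0$ such that, under $Q_i$ and for large $K$, the mean of $\Lambda_i$ is at most $(1-2\gamma)\log N$ and its variance is $O(\log N)$. Hence

$$Q_i\{\Lambda_i\le(1-\gamma)\log N\}\to1.$$

Under $Q_0$, the variables $e^{\Lambda_i}\mathbf 1\{\Lambda_i\le(1-\gamma)\log N\}$ are independent and identically distributed. Their mean tends to one, and their variance is at most $N^{1-\gamma}$. Their average thus tends to one in $L^1$.

The parts removed by truncation have mean tending to zero, so $N^{-1}\sum_ie^{\Lambda_i}\to1$ in $L^1(Q_0)$. A valid test has level $\alpha$ under $Q_0$. Its average power over $Q_1,\ldots,Q_N$ is therefore at most $\alpha+o(1)$, and some $Q_i$ has power no larger than the average. ∎

## Appendix C. Proof of Theorem 5.1

The argument counts cells in a mixed subdivision, as in Huber and Sturmfels (1995), for the order polytope of Stanley (1986). We give a self-contained version using mixed Monge–Ampère measures (compare Passare and Rullgård, 2004).

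Condition as in Appendix A.3. We obtain an array with $y_j(t)\le y_j(t')$ whenever $t\prec t'$. Write $y_j\in\mathbb R^K$ for row $j$, and let

$$Q=\{v\in[0,1]^K:\ v_t\ge v_{t'}\text{ for all }(t,t')\in E\}.$$

The probability on the right side of the theorem is $\operatorname{vol}(Q)$. We must show that at most $K!\operatorname{vol}(Q)$ assignments reverse every pair in $E$.

*Step 1: an integral formula.* Let $h_Q(\xi)=\max_{v\in Q}\langle v,\xi\rangle$. Let $\kappa$ be a smooth probability density supported on $[-\varepsilon,\varepsilon]$. Define $\psi_j$ by convolving $h_Q(\cdot-y_j)$ with $\kappa$ in every coordinate.

For $\beta_1,\ldots,\beta_K>0$, put $\Psi=\sum_j\beta_j\psi_j$ and $\bar\beta=\sum_j\beta_j$. The function $\Psi$ is smooth and convex, and its gradient lies in $\bar\beta Q$.

Since $\Psi-\bar\beta h_Q$ is bounded, $\Psi(\xi)-\langle v,\xi\rangle$ has a minimum for every $v$ in the interior of $\bar\beta Q$. The gradient therefore takes every such value.

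The fibers of the gradient are convex, so a regular value has only one preimage. Sard's theorem and the area formula give

$$\int\det\Big(\sum_j\beta_j\nabla^2\psi_j(\xi)\Big)d\xi=\bar\beta^{K}\operatorname{vol}(Q).$$

The integrand is a polynomial in $\beta$ with nonnegative coefficients. This follows by writing each Hessian as a sum of positive semidefinite rank-one matrices and applying the Cauchy–Binet formula. Let $\mathcal D(\xi)\ge0$ be the coefficient of $\beta_1\cdots\beta_K$. Comparing coefficients yields

$$\int\mathcal D(\xi)\,d\xi=K!\operatorname{vol}(Q).\tag{C.1}$$

*Step 2: each assignment contributes one.* Suppose $\pi$ reverses every pair in $E$, and write $X(\pi)=(y_{\pi(t)}(t))_t$. For $\xi$ near $X(\pi)$, every $j$ and every $(t,t')\in E$,

$$\xi_t-y_j(t)>\xi_{t'}-y_j(t').$$

The vector $(\mathbf 1\{\xi_t>y_j(t)\})_t$ thus belongs to $Q$. It maximizes $\langle v,\xi-y_j\rangle$ over the whole cube, so

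$$h_Q(\xi-y_j)=\sum_t\{\xi_t-y_j(t)\}_+.$$

Entries in a column are distinct. Near $X(\pi)$, only the term with $\pi(t)=j$ has a kink.

Take $\varepsilon$ small. On the cube of radius $\varepsilon$ around $X(\pi)$, the only nonzero entry of $\nabla^2\psi_{\pi(t)}$ is then its $(t,t)$ entry, which equals $\kappa(\xi_t-X_t(\pi))$. Hence

$$\mathcal D(\xi)=\prod_t\kappa\big(\xi_t-X_t(\pi)\big)$$

on this cube, and its integral there is one.

Different assignments have different points $X(\pi)$, so the cubes are disjoint for small $\varepsilon$. Equation (C.1) gives the required count.

*Step 3: the p-value.* For $\theta\ge0$,

$$e^{\theta T(r)}=\prod_{t\prec t'}\big[1+(e^{\theta w_{tt'}}-1)\mathbf 1\{r_t>r_{t'}\}\big].$$

Expanding the product gives a nonnegative combination of the events just bounded. Thus $\mathbb E e^{\theta T(R)}\le\mathbb E e^{\theta T(\sigma^*)}$.

By Markov's inequality, $\Pr\{T(R)\ge x\}\le\inf_{\theta\ge0}e^{-\theta x}\mathbb E e^{\theta T(\sigma^*)}$ for every $x$. The stated *p*-value is therefore at least the true upper-tail probability at the observed statistic, and so is valid. ∎
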